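# What random projections cannot see: four-dimensional distributions with log-concave marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-concavity of a multivariate distribution can be tested cheaply through its one-dimensional projections. Such a test cannot detect a distribution whose projections are all log-concave, and we ask how degenerate such a distribution can be. We find its least possible Hausdorff dimension: two in $\mathbb R^2$ and $\mathbb R^3$, three in $\mathbb R^4$, and four in $\mathbb R^d$ for every $d\ge5$. For $d\ge 5$, every log-concave distribution is a limit of distributions that have four-dimensional support and exactly log-concave projections in every direction. The construction depends on log-concavity being a one-sided constraint: if the projected densities have uniformly bounded second derivatives, the answer is five. For $k$-dimensional projections we determine the least dimension to within one. We also find the largest rate at which the full-dimensional universal test gains evidence against noisy versions of these distributions.

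## 1 Introduction

A density is log-concave if its logarithm is concave. This constraint permits density estimation by maximum likelihood without tuning parameters (Cule et al., 2010), and it is inherited by every projection (Prékopa, 1973). Dunn et al. (2021) use the second property to build a test. They project the data onto random lines, compute the split likelihood ratio of Wasserman et al. (2020) on each line, and average. The test is valid in finite samples and needs only one-dimensional fits. On normal location mixtures it is much more powerful than its $d$-dimensional counterpart.

The cost is that some alternatives are lost. Figalli and Jerison (2014) prove that a bounded set of finite perimeter with log-concave marginals on all hyperplanes is convex. They also note that the analogous statement for functions fails after a small perturbation. Dunn et al. (2021, Appendix A.2) give normal scale mixtures that are not log-concave although all their proper projections are. In their two-dimensional experiment the loss is slight, since the full-dimensional tests reach a power of only about $0.13$ at $n=1600$.

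We ask how badly log-concavity can fail when every projection is log-concave. A log-concave measure that is not confined to a hyperplane has a density (Borell, 1975), so one measure of failure is the dimension of the sets that carry mass. Let $\mathcal W_d$ be the class of probability measures on $\mathbb R^d$ whose projection onto every line has a log-concave density. Writing $\dim_H$ for Hausdorff dimension, define
$$\dim P=\inf\{\dim_H A: A\text{ Borel},\ P(A)>0\},\qquad s_d=\inf_{P\in\mathcal W_d}\dim P .$$

**Theorem 1.** *We have $s_2=s_3=2$, $s_4=3$, and $s_d=4$ for every $d\ge5$. In each case some $P\in\mathcal W_d$ has a support of dimension $s_d$.*

Thus data in $\mathbb R^{1000}$ can lie on a closed four-dimensional set while satisfying the null hypothesis along every line. They cannot do so on a set of smaller dimension. To our knowledge this question has not been considered before.

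The proofs build on two lines of work. Bounding dimension through Fourier transforms of projections is classical (Mattila, 2015), and Figalli and Jerison (2014) localize such an estimate to the interior of a convex hull. Our lower bound follows that plan. Peres and Rams (2016) and Shmerkin and Suomala (2018) use martingales, concentration and nets to obtain random fractal measures with Hölder continuous projections, and our Lemma 4 uses their method. On its own, that method reaches log-concavity only at dimension five. We gain the last dimension by a cone construction.

Section 2 introduces notation and reviews classical examples. Section 3 states the two results behind Theorem 1, and Section 4 applies them to universal tests. Complete proofs are in Appendix A.

## 2 Distributions with Log-concave Projections

Throughout, $1\le k<d$. A *frame* is a $k\times d$ matrix $\Theta$ with orthonormal rows. For a finite measure or integrable function $\nu$ on $\mathbb R^d$, we write $\nu_\Theta$ for the density of its image under $x\mapsto\Theta x$.

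Let $\mathcal W_{d,k}$ be the class of probability measures $P$ such that $P_\Theta$ exists and is log-concave for every frame. Thus $\mathcal W_{d,1}=\mathcal W_d$. Each class is preserved by translation, dilation and Gaussian convolution, and its members give no mass to hyperplanes.

We write $B_r$ for the closed ball of radius $r$ about the origin, $B(x,r)=x+B_r$, $D^2$ for the distributional Hessian, and $\preceq$ for the order on symmetric matrices. A set has *local box dimension at most $m$* if each bounded subset can be covered by $r^{-m-o(1)}$ balls of radius $r$ as $r\to0$. Its Hausdorff dimension is then at most $m$.

**Projection tests.** Split an iid sample $Y_1,\dots,Y_n$ into parts indexed by $\mathcal D_0$ and $\mathcal D_1$. Let $\hat f_1$ be any density fitted on $\mathcal D_1$, and let $\hat f_0$ be the log-concave maximum likelihood estimator (MLE) on $\mathcal D_0$. The split likelihood ratio is
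$$T=\prod_{i\in\mathcal D_0}\frac{\hat f_1(Y_i)}{\hat f_0(Y_i)}. \tag{1}$$
When the data have a log-concave density, $\mathbb E T\le1$ (Wasserman et al., 2020). A projection test averages versions of (1) computed from projected data and rejects when the average reaches $1/\alpha$. It therefore rejects each $P\in\mathcal W_d$ with probability at most $\alpha$, at every sample size. This remains true if the directions are chosen using $\mathcal D_1$.

**Classical examples.** The uniform distribution on the unit sphere has projected densities proportional to $(1-|y|^2)^{(d-k-2)/2}$ on $B_1$. It belongs to $\mathcal W_{d,k}$ when $d\ge k+2$. The case $d=3$, $k=1$ goes back to Archimedes.

For a thinner example, let $v$ be a uniform unit vector in $\mathbb C^p$. Linear functionals of $vv^*$ are distributed as linear functionals of a uniform point in a simplex. This gives a member of $\mathcal W_d$ of dimension $2p-2$ when $d=p^2-1$. Its dimension is four for $d=8$ but grows like $2\sqrt d$.

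**Smooth examples cannot attain Theorem 1 for large $d$.** Let $M$ be a smooth four-dimensional submanifold, let $x\in M$, and let $P\in\mathcal W_d$. A Taylor polynomial of degree four in four variables has 70 coefficients. So for $d\ge70$, some nonconstant affine function is $O(r^5)$ on $M\cap B(x,r)$. Log-concave densities are bounded, and hence $P(M\cap B(x,r))=O(r^5)$. Since this holds at every $x\in M$, we have $P(M)=0$. Fraser (2026) gives related obstructions to Fourier decay on submanifolds.

## 3 The Least Possible Dimension

### 3.1 Results

The lower bound needs no regularity assumptions.

**Theorem 2.** *Let $P\in\mathcal W_{d,k}$, and let $K$ be the closed convex hull of its support.*

*(a) The restriction of $P$ to $\operatorname{int}K$ gives no mass to sets of Hausdorff dimension less than $\min(d,k+3)$. It has a density if $d\le k+2$.*

*(b) We have $\dim P\ge\min(d-1,k+3)$. If $d=k+1$, then $P$ has a density.*

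The next result shows that thin distributions occur near every member of the class, and in particular near every log-concave density. Put $m_1=4$, and $m_k=k+4$ for $k\ge2$.

**Theorem 3.** *Let $P\in\mathcal W_{d,k}$ and $\varepsilon>0$. There is $Q\in\mathcal W_{d,k}$ whose support has local box dimension at most $m_k$, together with a coupling of $X\sim P$ and $X'\sim Q$ such that $\mathbb E|X-X'|^2\le\varepsilon$. Every $Q_\Theta$ is positive and continuously differentiable.*

**Corollary 1.** *(a) The infimum of $\dim P$ over $\mathcal W_{d,k}$ equals $d-1$ for $k+2\le d\le k+4$, and lies in $[k+3,k+4]$ for $d\ge k+5$.*

*(b) Over those $P\in\mathcal W_{d,k}$ with $\sup_\Theta\|D^2P_\Theta\|_\infty<\infty$, the least dimension is exactly $\min(d,k+4)$.*

### 3.2 Proof Sketch

Take $k=1$.

**Dimension four is necessary.** Away from the ends of its support, the second derivative of a log-concave density is a finite measure. This gives Fourier decay of order $|\xi|^{-2}$, which forces dimension at least $\min(d,4)$ inside $K$. A boundary point of $K$ becomes an interior point after projection along a suitable line. That projection costs one ambient dimension and gives $\min(d-1,4)$.

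**Dimension four is sufficient.** Suppose every projection of a smooth density has a strictly negative second logarithmic derivative. We may change this density by any signed measure whose projections have second derivatives bounded *above* by a small enough constant. No lower bound is needed.

To use this freedom, we start with a random three-dimensional fractal whose projections are only just differentiable. Multiplying by an independent random scalar $\Lambda$ produces a four-dimensional cone, whose projections are twice differentiable except at the origin. We give $\Lambda$ a density of order $\lambda/\log(1/\lambda)$ near zero. The second derivative then has a negative term of order $1/\{|t|\log^2(1/|t|)\}$ near $t=0$. This term is integrable, and it dominates the fluctuations of the fractal in every direction at once. Finally, we replace the smooth density by a locally finite mixture of small translated cones.

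## 4 Power of Full-dimensional and Projection Tests

Singular distributions become smooth alternatives when observed with noise. Let $P\in\mathcal W_d$ and
$$Y_i=X_i+\sigma Z_i,\qquad X_i\sim P,\quad Z_i\sim N(0,I_d),$$
with all variables independent. The density $f^*$ of $Y_i$ is smooth and positive. It still has log-concave projections, so projection tests have power at most $\alpha$ for all $n$ and $\sigma$. The next theorem finds how much evidence they can miss.

**Theorem 4.** *Fix $n_0=|\mathcal D_0|\ge d+1$, and let $T$ be the $d$-dimensional statistic (1). For every $P\in\mathcal W_d$ and every choice of numerator, as $\sigma\to0$,*
$$\log T\le\{n_0(d-s_d)+o_{\mathbb P}(1)\}\log(1/\sigma).$$
*Equality holds if the support of $P$ has local box dimension at most $s_d$ and either*

*(i) $\hat f_1=f^*$, or*

*(ii) $\hat f_1$ is the Gaussian kernel density estimate with bandwidth $\sigma$, and $|\mathcal D_1|\ge\sigma^{-s_d-\delta}$ for a fixed $\delta>0$.*

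For $d\ge5$, the distributions of Theorem 3 therefore give $T=\sigma^{-n_0(d-4)+o_{\mathbb P}(1)}$. The full-dimensional test has power tending to one with just $d+1$ held-out observations, while no projection test has power above $\alpha$. This gives a reason to average the two kinds of statistic, as Dunn et al. (2021, Section 4.4) suggest, when the data may have low intrinsic dimension.

## 5 Conclusion

For $d\ge5$, log-concavity of all one-dimensional projections guarantees four dimensions and no more. Projecting onto $k$-dimensional subspaces raises this number only to between $k+3$ and $k+4$.

Two questions remain open. First, we have not closed the gap between $k+3$ and $k+4$ for $k\ge2$ and $d\ge k+5$. Random dilation smooths radially, and only for $k=1$ does this cover every direction in the projected space. Second, our covering numbers exceed $r^{-4}$ by logarithmic factors. We do not know whether, for large $d$, a member of $\mathcal W_d$ can charge a set of finite four-dimensional Hausdorff measure.

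## Appendix A: Proofs of Theoretical Results

Constants $c,C>0$ may change from line to line and never depend on the frame. We write $\widetilde g(\xi)=\int e^{-i\xi\cdot y}g(y)\,dy$.

### A.1 The Lower Bound

Fix a smooth $\eta:\mathbb R^k\to[0,1]$ that equals one on $B_2$ and is supported in $B_3$. We use the following lemma, which is proved after the theorem.

**Lemma 1.** *Let $P$ be a probability measure on $\mathbb R^d$ with projected densities $P_\Theta$. Suppose that for some $\beta>0$, all frames and all $\rho\ge1$,*
$$\int_{\rho\le|\xi|\le2\rho}|\widetilde{\eta P_\Theta}(\xi)|^2\,d\xi\le C\rho^{-\beta}. \tag{2}$$
*Then the restriction of $P$ to $B_{1/2}$ gives no mass to sets of Hausdorff dimension less than $\min(d,k+\beta)$. It has a density if $d<k+\beta$.*

*Proof of Theorem 2.*

**Step 1:** *Bound the projected densities uniformly.*

Since $P$ gives no mass to hyperplanes, $K$ has an interior point. Translate any such point to the origin and dilate so that $B_5\subset K$. The function $\theta\mapsto P\{x:\theta\cdot x>4\}$ is positive and lower semicontinuous on the unit sphere, so it is at least $2b$ for some $b>0$. Choose $R$ with $P(B_R^c)\le b$, and set $a=b/(2\operatorname{vol}_kB_R)$.

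We claim that $P_\Theta\ge a$ on $B_4$. Otherwise the convex set $\{P_\Theta\ge a\}$ misses a point of $B_4$, so it lies in $\{z:w\cdot z\le4\}$ for some unit vector $w$. This gives the contradiction
$$b\le P\{x:w\cdot\Theta x>4,\ |\Theta x|\le R\}\le a\operatorname{vol}_kB_R=b/2.$$
For any $y\in\mathbb R^k$, log-concavity now gives $P_\Theta\ge\sqrt{aP_\Theta(y)}$ on $y/2+B_2$. Integrating shows that $\sup_{\Theta,y}P_\Theta(y)<\infty$.

**Step 2:** *Treat the interior of $K$.*

The concave functions $\varphi=\log P_\Theta$ are uniformly bounded on $B_4$, hence uniformly Lipschitz on $B_3$. Their Hessians are negative semidefinite measures. If $\chi\ge 1_{B_3}$ is smooth and supported in $B_4$, the mass of $-\Delta\varphi$ on $B_3$ is at most $-\int\varphi\,\Delta\chi\le C$.

For $g=\eta P_\Theta$, the gradient $\nabla g=(\nabla\eta+\eta\nabla\varphi)e^\varphi$ therefore has uniformly bounded supremum and total variation. It follows that
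$$\|\nabla g(\cdot+h)-\nabla g\|_2^2\le2\|\nabla g\|_\infty\|\nabla g(\cdot+h)-\nabla g\|_1\le C|h|.$$
Apply Plancherel's identity with $h=e_j/\rho$ and sum over $j\le k$. Since $\sum_j|e^{i\xi_j/\rho}-1|^2\ge c$ for $\rho\le|\xi|\le2\rho$, we obtain (2) with $\beta=3$. Lemma 1 applies near every interior point, which proves (a).

**Step 3:** *Move boundary points into the interior.*

Let $\pi_v$ be the orthogonal projection along a unit vector $v$. The image of $P$ under $\pi_v$ has log-concave $k$-dimensional projections. The open set $\pi_v(\operatorname{int}K)$ lies in the interior of the closed convex hull of its support.

Let $\dim_HA<\min(d-1,k+3)$. Then $\pi_vA$ is contained in a Borel set obeying the same bound. Part (a) in dimension $d-1$, which is immediate if $d-1=k$, gives
$$P\{A\cap(\operatorname{int}K+\mathbb Rv)\}=0.$$
The open sets $\operatorname{int}K+\mathbb Rv$ cover $\mathbb R^d$, and countably many suffice. Hence $P(A)=0$.

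**Step 4:** *Treat $d=k+1$.*

Translate any point of $\mathbb R^d$ to the origin. The densities $P_\Theta$ remain uniformly bounded. Their superlevel sets are convex, so their perimeters within $B_3$ are uniformly bounded. By the coarea formula, $g=\eta P_\Theta$ has uniformly bounded total variation.

The argument of Step 2, applied to $g$ in place of $\nabla g$, gives (2) with $\beta=1$. Thus $P$ gives no mass to sets of dimension less than $d$. In particular $P(\partial K)=0$, and (a) shows that $P$ has a density. ∎

*Proof of Lemma 1.* For a uniformly random frame, polar coordinates give
$$\int_{\mathbb R^d}F=c\,\mathbb E_\Theta\int_{\mathbb R^k}F(\Theta^{\mathsf T}\xi)|\xi|^{d-k}\,d\xi. \tag{3}$$
For $0<r\le1$, let $p_r$ be the density of $P*N(0,r^2I_d)$. By Fourier inversion,
$$p_r(x)=c\,\mathbb E_\Theta\int\widetilde{P_\Theta}(\xi)\,e^{i\xi\cdot\Theta x-r^2|\xi|^2/2}|\xi|^{d-k}\,d\xi .$$
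Splitting $P_\Theta=\eta P_\Theta+(1-\eta)P_\Theta$ gives $p_r=u_r+v_r$.

The second term is
$$v_r(x)=c\,\mathbb E_\Theta\int(1-\eta(y))P_\Theta(y)\psi_r(\Theta x-y)\,dy,\qquad \psi_r(z)=\int e^{i\xi\cdot z-r^2|\xi|^2/2}|\xi|^{d-k}\,d\xi .$$
Decompose the last integral with a smooth dyadic partition of unity. Integration by parts bounds the piece at $|\xi|\asymp\rho$ by $C\rho^d(1+\rho|z|)^{-d-1}$, uniformly in $r$. Summing over $\rho\in2^{\mathbb Z}$ gives $|\psi_r(z)|\le C|z|^{-d}$. Therefore $|v_r|\le C$ on $B_1$.

For the first term, integrate against a smooth compactly supported function and use Cauchy–Schwarz, (3) and Plancherel's identity. This gives
$$\|u_r\|_2^2\le C\,\mathbb E_\Theta\int|\widetilde{\eta P_\Theta}(\xi)|^2e^{-r^2|\xi|^2}|\xi|^{d-k}d\xi\le C+C\sum_{j\ge0}2^{j(d-k-\beta)}e^{-r^24^j}.$$
If $d<k+\beta$, then $p_r$ is bounded in $L^2(B_1)$, and weak compactness provides the density.

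In general, $\int_{B_1}p_r^2\le C_sr^{s-d}$ for every $s<\min(d,k+\beta)$. On a cube $I$ of side $r$ we have $p_r\ge cr^{-d}P(I)$. Summing over the dyadic cubes $I\subset B_1$ of side $2^{-j}$ gives $\sum_IP(I)^2\le C2^{-js}$.

Suppose $A\subset B_{1/2}$ and $\dim_HA<t<s$. For any large $J$, we can cover $A$ by such cubes, using at most $2^{jt}$ cubes of side $2^{-j}$ for each $j\ge J$. By Cauchy–Schwarz, $P(A)\le C\sum_{j\ge J}2^{-j(s-t)/2}$. Letting $J\to\infty$ finishes the proof. ∎

### A.2 The Construction

Call a probability measure $\tau$ on $B_1\subset\mathbb R^d$ a *seed* if every $\tau_\Theta$ is continuously differentiable and the following holds. For each $\varepsilon>0$ there is a continuous, compactly supported, symmetric matrix-valued function $H(\Theta,y)$ such that, for all $\Theta$,
$$D^2\tau_\Theta\preceq H(\Theta,\cdot),\qquad\int\operatorname{tr}H(\Theta,y)\,dy\le\varepsilon. \tag{4}$$
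This condition allows the Hessian to be unbounded below.

**Lemma 2.** *For every $k$ there is a seed whose support has local box dimension at most $k+4$ and for which $D^2\tau_\Theta(y)$ is continuous in $(\Theta,y)$. For $k=1$ there is also a seed whose support has local box dimension at most $4$.*

**Lemma 3.** *Let $\tau$ be a seed, let $g\ge0$ be smooth and compactly supported, and let $\varepsilon>0$. There is a finite nonnegative combination $G$ of translates of a dilate of $\tau$ such that $D^2(G_\Theta-g_\Theta)\preceq\varepsilon I_k$ for all $\Theta$. Moreover, $G$ can be obtained from $g$ by moving no mass farther than $\varepsilon$.*

We first deduce the theorem from these lemmas.

*Proof of Theorem 3.*

**Step 1:** *Make the projections strictly log-concave.*

Fix $0<h\le1$, and let $f$ be the density of $P*N(0,2h^2I_d)$. We claim that $D^2\log f_\Theta$ is negative definite everywhere.

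Let $e^{-V}=P_\Theta*N(0,h^2I_k)$, so that $V$ is smooth and convex. Fix $y$, put $W(z)=V(z)+|z-y|^2/(2h^2)$, and let $\pi$ be the probability measure proportional to $e^{-W}$. Differentiation gives
$$D^2\log f_\Theta(y)=h^{-4}\operatorname{Cov}(\pi)-h^{-2}I_k.$$
For a unit vector $v$, the variance inequality of Brascamp and Lieb (1976, Theorem 4.1) states that
$$\operatorname{Var}_\pi(v\cdot z)\le\mathbb E_\pi[v^{\mathsf T}(D^2W)^{-1}v].$$
Since $D^2W=D^2V+h^{-2}I_k$, the right side is less than $h^2$ unless $(D^2V)v$ vanishes identically. In that case $V$ would be affine on all lines parallel to $v$, and $e^{-V}$ would not be integrable. This proves the claim.

**Step 2:** *Identify the permissible perturbations.*

The function $f_\Theta(y)$ and its derivatives in $y$ are jointly continuous in $(\Theta,y)$. For smooth $u$ with $f_\Theta+u>0$,
$$(f_\Theta+u)^2D^2\log(f_\Theta+u)=(f_\Theta+u)(D^2f_\Theta+D^2u)-\nabla(f_\Theta+u)\nabla(f_\Theta+u)^{\mathsf T}.$$
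The right side is increasing in $D^2u$. By Step 1 and compactness, there are $c_1\ge c_2\ge\dots>0$ such that $f_\Theta+u$ is positive and log-concave on $B_{i+2}$, for every $\Theta$, whenever
$$\|u\|_\infty\le c_i,\qquad\|\nabla u\|_\infty\le c_i,\qquad D^2u\preceq c_iI_k. \tag{5}$$
By mollification, this also holds when $u$ is only continuously differentiable.

**Step 3:** *Replace $f$ one annulus at a time.*

Use a smooth partition of unity to write $f=\sum_{j\ge1}g_j$, where $g_j\ge0$ is supported in $\{j-2\le|x|\le j\}$. Take a seed of dimension at most $m_k$ from Lemma 2. Let $G_j$ be the measure that Lemma 3 gives for $g_j$ with tolerance
$$\varepsilon_j=\min\{h,\ 2^{-j-1}c_j/(j+1)^2\},$$
and set $Q=\sum_jG_j$. Each bounded set meets the supports of only finitely many $G_j$. Hence the support of $Q$ has local box dimension at most $m_k$. There is a coupling with $\mathbb E|X-X'|^2\le h^2(\sqrt{2d}+1)^2$, which is at most $\varepsilon$ for small $h$.

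The function $u_j=(G_j)_\Theta-(g_j)_\Theta$ is continuously differentiable and supported in $B_{j+1}$, and $u_j-\varepsilon_j|y|^2/2$ is concave. For $y\in B_{j+1}$ and a unit vector $v$, it follows that
$$\partial_vu_j(y)\le\partial_vu_j(y-2(j+1)v)+2(j+1)\varepsilon_j=2(j+1)\varepsilon_j .$$
Thus $\|\nabla u_j\|_\infty\le2(j+1)\varepsilon_j$ and $\|u_j\|_\infty\le2(j+1)^2\varepsilon_j$. Consequently $U_i=\sum_{j\ge i}u_j$ is continuously differentiable and satisfies (5).

We have $Q_\Theta=f_\Theta+U_1$ everywhere, and $Q_\Theta=f_\Theta+U_i$ outside $B_i$. So $\log Q_\Theta$ is finite and locally concave on $\{|y|<3\}$ and on each annulus $\{i<|y|<i+2\}$. These open sets cover $\mathbb R^k$, so $Q\in\mathcal W_{d,k}$. ∎

*Proof of Lemma 3.* Shrinking a seed gives another seed. The Hessians $D^2g_\Theta$ are uniformly Lipschitz, so we may shrink $\tau$ until it is supported in $B_{\varepsilon/2}$ and
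$$\|D^2(\tau_\Theta*g_\Theta)-D^2g_\Theta\|_\infty\le\varepsilon/3\quad\text{for all }\Theta.$$
For $H$ as in (4), the difference $H(\Theta,\cdot)-D^2\tau_\Theta$ is a positive semidefinite measure. Its trace has total mass $\int\operatorname{tr}H(\Theta,y)\,dy$, because $\tau_\Theta$ has compact support. Since the $g_\Theta$ are nonnegative and uniformly bounded, we can choose $H$ so that
$$H(\Theta,\cdot)*g_\Theta\preceq D^2(\tau_\Theta*g_\Theta)+(\varepsilon/3)I_k.$$
Partition $\mathbb R^d$ into congruent cubes $I$ with centers $x_I$ and diameter at most $\varepsilon/2$. Put $G=\sum_I(\int_Ig)\,\tau(\cdot-x_I)$. If the cubes are small enough, uniform continuity of $H$ gives
$$D^2G_\Theta\preceq\sum_I\Big(\int_Ig\Big)H(\Theta,\cdot-\Theta x_I)\preceq H(\Theta,\cdot)*g_\Theta+(\varepsilon/3)I_k.$$
Combining the three displays proves the lemma. ∎

It remains to build the seeds. Let $Z,Z_0,Z_1,\dots$ be iid with a smooth, radial, log-concave density supported in $B_{1/2}\subset\mathbb R^d$. Let $q$ be the density of $\Theta\sum_{i\ge0}2^{-i}Z_i$. It does not depend on $\Theta$, and it is smooth, radial, log-concave and supported in $B_1$. Writing $q_r(y)=r^{-k}q(y/r)$, we have
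$$\mathbb E\,q_{r/2}(y-r\Theta Z)=q_r(y). \tag{6}$$

**Lemma 4.** *Let $\ell\in\{1,2\}$ and $0<\varepsilon\le1$. There is a probability measure $\nu$ on $B_1$, whose support has local box dimension at most $k+2\ell$, such that $\nu_\Theta=q+\sum_{j\ge0}u_{j,\Theta}$ for every frame. Each $u_{j,\Theta}(y)$ is smooth in $(\Theta,y)$, and*
$$\|\partial_y^\gamma u_{j,\Theta}\|_\infty\le\varepsilon\,2^{j(|\gamma|-\ell)}(j+1)^{-3}\qquad\text{for }|\gamma|\le2. \tag{7}$$

*Proof.* Let $A\ge2$ be a large integer, and put
$$N_j=A\,2^{(k+2\ell)j+7\lceil\log_2(j+1)\rceil}.$$
We construct generations of points. Generation zero consists of $N_0$ copies of the origin. Each point $x$ of generation $j$ has $N_{j+1}/N_j$ children of the form $x+2^{-j}z$ with $z\in B_{1/2}$. Define
$$F_{j,\Theta}(y)=\frac1{N_j}\sum_{x\text{ in generation }j}q_{2^{-j}}(y-\Theta x),\qquad u_{j,\Theta}=F_{j+1,\Theta}-F_{j,\Theta}.$$
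These functions are supported in $B_1$, and $F_{0,\Theta}=q$. Constants below do not depend on $j$ or $A$.

Suppose generations up to $j$ have been chosen, with (7) holding for all smaller indices. Then $F_{j,\Theta}\le\|q\|_\infty+2$. Put $r=2^{-j}$ and $N=N_{j+1}$, and draw all the displacements $z$ as independent copies of $Z$.

Fix $\Theta$ and $y$. Only parents with $|\Theta x-y|\le r$ contribute to $\partial^\gamma u_{j,\Theta}(y)$. Their number is at most $N_j\int_{B(y,2r)}F_{j,\Theta}\le CN_jr^k$. By (6), $\partial^\gamma u_{j,\Theta}(y)$ is therefore a sum of at most $CNr^k$ independent centered variables, each bounded by $Cr^{-k-|\gamma|}/N$. Hoeffding's inequality gives
$$\mathbb P\big\{|\partial^\gamma u_{j,\Theta}(y)|>\lambda r^{-|\gamma|}(Nr^k)^{-1/2}\big\}\le2e^{-c\lambda^2}.$$

These derivatives are Lipschitz in $(\Theta,y)$ with constant $Cr^{-k-3}$. Since $r^{-1}\le N$, the set of pairs $(\Theta,y)$ with $y\in B_1$ has a net of mesh $r^{k+3}/N$ with at most $N^C$ points. Take $\lambda$ to be a large multiple of $\sqrt{\log N}$. A union bound shows that some choice of children satisfies
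$$\sup_\Theta\|\partial^\gamma u_{j,\Theta}\|_\infty\le Cr^{-|\gamma|}\sqrt{\frac{\log N}{Nr^k}}\le C\sqrt{\frac{\log A}{A}}\;r^{\ell-|\gamma|}(j+1)^{-3}$$
for all $|\gamma|\le2$. Here we used $N\ge Ar^{-k-2\ell}(j+1)^7$ and $\log N\le C(j+1)\log A$. For large $A$ this gives (7) and continues the induction.

All descendants of a point in generation $j$ lie within $2^{-j}$ of it. So the empirical measures of the generations converge weakly to a measure $\nu$ whose support is covered by $N_j$ balls of radius $2^{-j}$, for every $j$. The densities $F_{j,\Theta}$ converge uniformly, and their limit is $\nu_\Theta$. ∎

*Proof of Lemma 2.* For the first assertion, take $\tau=\nu$ with $\ell=2$. The series of Hessians converges uniformly in $(\Theta,y)$. Hence (4) holds with $H(\Theta,\cdot)=D^2\tau_\Theta$, whose trace integrates to zero.

For the second assertion, let $k=\ell=1$. We choose the $\varepsilon$ of Lemma 4 in Step 3, and the constants before that choice do not depend on it.

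**Step 1:** *Bound the derivative of the projected fractal near zero.*

Average $\nu$ with its reflection in the origin. This preserves (7) and the dimension bound of $3$, and makes each $u_{j,\Theta}$ even. Put $u=\nu_\Theta-q$, and define the increasing function
$$\omega(t)=\log^{-2}(e/t),\qquad0<t\le1.$$
Since $u'_{j,\Theta}(0)=0$, the bounds (7) give
$$|u'(t)|\le\varepsilon\sum_{j\ge0}(j+1)^{-3}\min(1,2^jt)\le C\varepsilon\,\omega(t), \tag{8}$$
where we split the sum at $2^j=t^{-1/2}$. Also $|q'(t)|\le Ct$ and $t\le2\omega(t)$, so $|\nu_\Theta'(t)|\le C\omega(t)$.

We have $\int_0^1\omega(v)\,dv/v=1$ and $\omega(\sqrt t)\le4\omega(t)$. Splitting the following integral at $v=\sqrt t$ therefore gives
$$\int_t^1\omega(t/v)\,\omega(v)\,\frac{dv}v\le8\,\omega(t). \tag{9}$$

**Step 2:** *Form the cone and differentiate its projections.*

For $0<\lambda\le1$ let
$$a(\lambda)=\frac1{\log(e/\lambda)}-\lambda .$$
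Then $a\ge0$, $a(0+)=a(1)=0$, and $\lambda a'(\lambda)=\omega(\lambda)-\lambda$. Let $\Lambda$ have density $c_0\lambda a(\lambda)$ on $(0,1)$, where $c_0$ is the normalizing constant. Let $\tau$ be the law of $\Lambda X$ for an independent $X\sim\nu$. Its support is a Lipschitz image of $[0,1]\times\operatorname{supp}\nu$, so it has local box dimension at most $4$.

Its projected density is $\tau_\Theta=c_0p$, where $p(t)=\int_0^1a(\lambda)\nu_\Theta(t/\lambda)\,d\lambda$. The function $p$ is even and continuous, and vanishes for $|t|\ge1$. For $0<t<1$, the substitution $v=t/\lambda$ and the identity $a(1)=0$ give
$$p'(t)=\int_t^1a(t/v)\,\nu_\Theta'(v)\frac{dv}v,\qquad p''(t)=\frac1t\int_t^1\Big\{\omega(t/v)-\frac tv\Big\}\nu_\Theta'(v)\frac{dv}v. \tag{10}$$
By dominated convergence, $p'(t)\to0$ as $t\downarrow0$. Both derivatives tend to zero as $t\uparrow1$. By (9), $|p''(t)|\le C\omega(t)/t$, which is integrable. Thus $p$ is continuously differentiable on $\mathbb R$, and $p'$ is absolutely continuous. Moreover, $p''(t)$ is jointly continuous in $(\Theta,t)$ for $t\ne0$.

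**Step 3:** *Show that the singularity is concave in every direction.*

Insert $\nu_\Theta'=q'+u'$ into (10). On $[t,1]$ we have $q'(v)\le0$ and $\omega(t/v)/v\ge\omega(t)$. Hence
$$\int_t^1\omega(t/v)\,q'(v)\frac{dv}v\le\omega(t)\int_t^1q'(v)\,dv=-q(t)\,\omega(t).$$
The other term involving $q'$ is at most $t\int_t^1|q'(v)|v^{-2}dv\le Ct\log(1/t)$. By (8) and (9), the terms involving $u'$ contribute at most $C\varepsilon\,\omega(t)$. Altogether,
$$t\,p''(t)\le\{C\varepsilon-q(t)\}\,\omega(t)+Ct\log(1/t).$$
Choose $\varepsilon$ so that $C\varepsilon<q(0)/2$. Since $t\log(1/t)=o(\omega(t))$, there is $t_0\in(0,1)$ such that $\tau_\Theta''(t)\le0$ for $0<|t|\le t_0$ and all $\Theta$.

**Step 4:** *Verify the seed condition.*

Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to zero near the origin, and equal to one outside $(-1,1)$. For $0<\rho\le t_0$, put $H(\Theta,t)=\chi(t/\rho)\tau_\Theta''(t)$. This function is continuous and compactly supported, and $H\ge\tau_\Theta''$ by Step 3. Since $\int\tau_\Theta''=0$,
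$$\int H(\Theta,t)\,dt=\int(H-\tau_\Theta'')\,dt\le C\int_0^\rho\omega(t)\frac{dt}t=\frac C{\log(e/\rho)}.$$
This tends to zero with $\rho$, which proves (4). ∎

### A.3 The Exact Dimensions

*Proof of Theorem 1 and Corollary 1(a).* Theorem 2(b) gives all the lower bounds. For $d=2$, a normal distribution attains the bound. For $k+2\le d\le k+4$, the uniform distribution on the sphere attains it. Theorem 3 gives the remaining upper bounds. ∎

*Proof of Corollary 1(b).* The $P_\Theta$ are uniformly bounded, by Step 1 of the proof of Theorem 2. If their Hessians are also uniformly bounded, then so is $\|D^2(\eta P_\Theta)\|_2$, for any choice of origin. Thus (2) holds with $\beta=4$, and Lemma 1 gives $\dim P\ge\min(d,k+4)$.

Conversely, run the proof of Theorem 3 with the first seed of Lemma 2. Since $H$ now equals the Hessian, the estimates in the proof of Lemma 3 are two-sided. So $\|D^2u_j\|_\infty\le\varepsilon_j$, and these bounds are summable. The Hessians of the Gaussian convolutions $f_\Theta$ are uniformly bounded, and hence so are those of $Q_\Theta$. Finally, $\dim Q\le\min(d,k+4)$. ∎

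### A.4 Growth of the Full-dimensional Statistic

*Proof of Theorem 4.*

**Step 1:** *Show that the denominator is negligible.*

Let $S$ be the convex hull of the held-out points, and let $V$ be its volume. Let $M$ and $m$ be the largest and smallest values of $\hat f_0$ at these points, with $M$ attained at $Y_*$. By log-concavity, $\hat f_0\ge M^{1-1/n_0}m^{1/n_0}$ on $(1-1/n_0)Y_*+S/n_0$, a set of volume $V/n_0^d$. Comparing also with the uniform density on $S$, we obtain
$$V^{-n_0}\le\prod_{i\in\mathcal D_0}\hat f_0(Y_i)\le M^{n_0-1}m\le(n_0^d/V)^{n_0}.$$
As $\sigma\to0$, $V$ converges to the volume of the convex hull of the corresponding $X_i$. This volume is almost surely positive, because $n_0\ge d+1$ and $P$ gives no mass to hyperplanes. The logarithm of the denominator is therefore $O_{\mathbb P}(1)$. It remains to study $\hat f_1(Y)$ at one held-out point $Y=X+\sigma Z$.

**Step 2:** *Bound the numerator from above.*

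Markov's inequality gives $\hat f_1(Y)/f^*(Y)=O_{\mathbb P}(1)$. Fix $0<t<s_d$ and $0<\varepsilon<1$. By the Vitali covering lemma, the set of $x$ such that $P(B(x,r))>r^t$ for arbitrarily small $r$ has Hausdorff dimension at most $t$. It is thus $P$-null.

With probability tending to one, we therefore have $P(B(X,\sigma^{1-\varepsilon}))\le\sigma^{(1-\varepsilon)t}$ and $|Z|\le\sigma^{-\varepsilon}/2$. On this event,
$$f^*(Y)\le\sigma^{-d}\big\{\sigma^{(1-\varepsilon)t}+\exp(-\sigma^{-2\varepsilon}/8)\big\}.$$
Letting $t\uparrow s_d$ and $\varepsilon\downarrow0$ proves the upper bound.

**Step 3:** *Bound the numerator from below.*

Let $I$ be the cube containing $X$ in a grid of side $\sigma$. For fixed $R$ and $\varepsilon>0$, the set $\operatorname{supp}P\cap B_R$ meets at most $\sigma^{-s_d-\varepsilon}$ grid cubes when $\sigma$ is small. Hence
$$\mathbb P\{P(I)\le\sigma^{s_d+2\varepsilon}\}\le P(B_R^c)+\sigma^\varepsilon .$$
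Since $R$ is arbitrary, the left side tends to zero. Case (i) now follows from
$$f^*(Y)\ge(2\pi\sigma^2)^{-d/2}e^{-(|Z|+\sqrt d)^2/2}P(I).$$

For case (ii), take $2\varepsilon<\delta$. Given $X$, the number of $j\in\mathcal D_1$ with $X_j\in I$ and $|Z_j|\le1$ is binomial with mean $c|\mathcal D_1|P(I)$. This mean tends to infinity in probability, so the count exceeds half its mean with probability tending to one. On that event,
$$\hat f_1(Y)\ge c\,\sigma^{-d}e^{-(|Z|+\sqrt d+1)^2/2}P(I).$$
Letting $\varepsilon\downarrow0$ and summing the logarithms over the $n_0$ held-out points completes the proof. ∎
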